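# How many opponents does a dueling bandit need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved Filter solves the $K$-armed dueling bandits problem with expected regret $O(K\log T/\epsilon)$, where $T$ is the known horizon and $\epsilon$ is the margin between the two best arms. It compares some arms with all the others. We study how far the number of distinct opponents per arm can be reduced while this guarantee is kept. Under strong stochastic transitivity and the stochastic triangle inequality, we give an algorithm with the same order of regret in which every arm has $O(\log K)$ opponents with probability at least $1-1/K$. A cap that must hold on every run behaves differently. For large $K$ and $\log T\ge\log^2K$, we determine the smallest feasible cap up to a constant factor. Once $\log T\ge\log^3K$, it is $\Theta(\min\{K,\sqrt{\log T/\log\log T}\})$. The lower bound holds already in the Bradley–Terry model. Without the triangle inequality, no cap below $K-1$ is feasible when $K$ is large and $T\ge K^{13}$.

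*Keywords:* Dueling bandits; Lower bounds; Comparison graphs; Expanders

## 1. Introduction

In the dueling bandits problem of Yue, Broder, Kleinberg and Joachims [17], a learner repeatedly picks two of $K$ arms and sees which one wins a noisy comparison. It is charged according to how much better the best arm is than the arms it picked. Under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI), the Interleaved Filter algorithm (IF) of [17] has expected regret $O(K\log T/\epsilon)$, and this order is optimal.

Yue et al. point out that IF treats the arms very unevenly. A few incumbents play against the whole remaining field, while most arms have few opponents. They also explain why a balanced tournament cannot replace this design: it may spend arbitrarily long separating poor arms that are nearly tied. It is natural to ask whether the unevenness is necessary. The question matters when each new pairing is costly for the participants, for instance when two retrieval systems must be integrated before their results can be interleaved.

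We call the number of distinct opponents of an arm its *degree*. Under SST and STI, we show that the regret guarantee of IF can be met with maximum degree $O(\log K)$ on all but a $1/K$ fraction of runs, whatever the horizon.

Our main result concerns a cap on the degree that may never be exceeded. For large $K$ and $\log T\ge\log^2K$, the smallest cap compatible with the guarantee of IF has order

$$\min\left\{K,\ \sqrt{\frac{\log T}{\log\left(2+\log T/\log^2K\right)}}\right\}.$$

Informally, the rate comes from a balance of two effects. An arm whose opponents have all been eliminated needs a new opponent, since otherwise the learner cannot cheaply relate it to the survivors. For large $d$, randomization reduces the chance that this happens $d$ times to $e^{-\Theta(d\log d)}$, but no further. On such runs the learner must ration new opponents, which multiplies the regret by $T^{\Theta(1/d)}$. The effects cancel when $d^2\log d$ has order $\log T$.

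The results also identify a role for STI. That assumption is now known to be unnecessary for the regret guarantee itself [13]. We show that it cannot be dropped here: under SST alone, no nontrivial cap is feasible for large $K$ and $T\ge K^{13}$.

## 2. Related work

Work after [17] has weakened its assumptions and sharpened its bounds. Beat the Mean [18] allows relaxed transitivity. Komiyama et al. [11] determine the asymptotically optimal regret when a Condorcet winner exists. Under that assumption alone, Saha and Gaillard [13] obtain finite-time regret $O(\sum_{i>1}\log T/\Delta_i)$, where $\Delta_i$ is the gap of arm $i$. These algorithms do not limit who meets whom. We know of no earlier algorithm with the guarantee of IF and degree $o(K)$.

Tournaments find an exact or approximate maximum from noisy comparisons [7,8], and knockout tournaments have logarithmic degree. Wang and Ding [16] recently built regret-minimizing algorithms from them. When no gap is known in advance, their bounds depend on the smallest margin over all pairs, which can be arbitrarily smaller than $\epsilon$.

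The closest resource measure is the *fragile complexity* of Afshani et al. [1], the largest number of noiseless comparisons involving one element. For finding the best element it is $\lceil\log_2K\rceil$ deterministically and $\Theta(\log K/\log\log K)$ in expectation with randomization. Factors of the form $T^{1/d}$ are familiar from bandits with $d$ batches [2,9,12]. Section 11 compares these settings with ours.

Our algorithm uses several known ideas. These are trimming a damaged expander [14,15], concentration of Lipschitz functions on expanders [5], sorting networks of logarithmic depth [4], and sorting with imprecise comparisons [3]. Our count of successive opponents is a relative of the Random Walk Model of [17].

## 3. The capped dueling bandits problem

There are $K\ge3$ arms and a known horizon $T\ge K$. In each iteration the algorithm compares two arms, possibly equal. Arm $i$ beats arm $j$ with probability $1/2+\epsilon_{i,j}\in(0,1)$, independently of the past, and $\epsilon_{j,i}=-\epsilon_{i,j}$.

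The arms have a total order unknown to the algorithm. In the analysis of upper bounds we index them so that $\epsilon_{i,j}>0$ for $i<j$. Write $\Delta_i=\epsilon_{1,i}$ and $\epsilon=\Delta_2$. If $(i_t,j_t)$ is the pair chosen at iteration $t$, the (strong) regret is

$$R_T=\sum_{t=1}^T\max\{\Delta_{i_t},\Delta_{j_t}\}.$$

Logarithms are natural, and $\lambda=\log K$ throughout.

Two distinct arms **meet** if they are compared at least once. The **degree** of an arm is the number of arms it meets, and the degree of a run is the largest degree of an arm. An algorithm is **$d$-capped** if its degree is at most $d$ for all outcomes and all of its random choices.

### 3.1. Modeling assumptions

Except in Section 10.3, we make the assumptions of [17]. For $i<j<k$,

$$\max\{\epsilon_{i,j},\epsilon_{j,k}\}\le\epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}.$$

The left inequality is SST and the right one is STI. Together they make $\rho(i,j)=|\epsilon_{i,j}|$ a metric. By SST, $\epsilon_{w,i}$ is nondecreasing in $i$ and nonincreasing in $w$. Moreover,

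$$\epsilon_{w,i}\le\Delta_i,\qquad|\Delta_i-\Delta_j|\le\rho(i,j),\qquad|\epsilon_{w,i}-\epsilon_{w,j}|\le2\rho(i,j).\tag{1}$$

The last inequality follows from the triangle inequality for $\rho$ when $i,j$ lie on the same side of $w$, and from SST otherwise.

Let $d_\Gamma(K,T)$ be the least $d$ for which some $d$-capped algorithm satisfies

$$\mathbf E[R_T]\le\Gamma\,\frac K\epsilon\log T\tag{2}$$

on every instance with SST and STI.

## 4. Algorithm and main results

We first state the main result. Its implied constants may depend on $\Gamma$. All other implied constants are absolute.

**Theorem 1.** *Fix a sufficiently large constant $\Gamma$, and let $K$ be sufficiently large in terms of $\Gamma$.*

*(a) If $\log T\ge\lambda^2$, then*

$$d_\Gamma(K,T)=\Theta\left(\min\left\{K,\sqrt{\frac{\log T}{\log(2+\lambda^{-2}\log T)}}\right\}\right).$$

*If $\log T$ exceeds a sufficiently large multiple of $K^2\lambda$, then $d_\Gamma(K,T)=K-1$.*

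*(b) If $2\lambda\le\log T\le\lambda^2$, then $d_\Gamma(K,T)$ is $O(\lambda)$ and $\Omega(\lambda/\log\lambda)$.*

The upper bounds come from an algorithm that we call Expander Filter (EF). It uses two standard objects.

- There is an absolute constant $D$ such that, for every $n\ge2$, some $n$-vertex graph $H_n$ of maximum degree at most $D$ has at least $|S|$ edges leaving each set $S$ with $|S|\le n/2$. For large $n$ see [6]. For bounded $n$, take the complete graph.
- There are sorting networks on $N$ inputs of depth $O(\log N)$ [4].

Put $\gamma=1/(100D)$ and $\Lambda=2\kappa\log(2K)$, where $\kappa\ge1$ is the absolute constant of Lemma 5.

To **measure** $i$ against $j$ at precision $\eta$ is to make $\lceil2\eta^{-2}\log T\rceil$ fresh comparisons. The resulting *estimate* is the fraction won by $i$, minus $1/2$. Every algorithm below is cut off after $T$ comparisons.

**Algorithm 1 (Expander Filter).** While the set $A$ of active arms has at least two members, call Phase on $A$ with the precisions $1/2,1/4,1/8,\dots$. Afterwards, compare the remaining arm with itself (any arm, if none remains).

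A phase maintains a well-connected *core* of nearly tied arms. Active arms that drop out of the core become *satellites*, and each satellite stays in contact with the core through one *host*.

**Algorithm 2 (Phase).** Let $n=|A|$, place $H_n$ on $A$, and set $C=A$ and $X=\emptyset$. For each precision $\eta$ in the given list, do the following.

1. Measure every edge inside $C$ at precision $\eta$. Eliminate every arm with an estimate below $-\eta$ against a neighbor, and move it from $C$ to $X$. If $|X|\ge\gamma n$, return *success*.
2. While some nonempty $S\subset C$ with $|S|\le|C|/2$ has fewer than $|S|/2$ edges to $C\setminus S$, remove one such set from $C$, chosen by a fixed rule. Its members become satellites.
3. In turn, each active satellite without a host in $C$ picks a host uniformly among the arms of $C$ that have not been hosts in this phase. Measure each active satellite against its host at precision $\eta$. If some estimate exceeds $(\Lambda+1)\eta$, eliminate all of $C$ and return *success*. Otherwise eliminate each satellite whose estimate is below $-\eta$.
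4. If the phase is *large* and has not yet called Purge, measure the *score* of every active arm at precision $\eta$. If some estimate is at least $230\kappa x\eta$, call Purge$(w)$ for one such arm $w$.

Step 4 serves only to remove a factor $\lambda^2$ from the regret. A phase is **large** if $n\ge K/\lambda^2$ and $K\ge K_0$, where $K_0$ is a sufficiently large absolute constant. A large phase uses the parameters

$$x=(K/n)^{1/4},\quad L=\lceil4\lambda/x\rceil,\quad g=\lceil\sqrt\lambda\rceil,\quad B=1+g+\dots+g^8,\quad N=\lfloor n/(2B)\rfloor.$$

At its start it draws independent uniform permutations $\pi_1,\dots,\pi_L$ of $A$. The score of arm $i$ is

$$\mathrm{sc}(i)=\frac1L\sum_{\ell:\ \pi_\ell(i)\in C}\epsilon_{i,\pi_\ell(i)}.$$

A score is measured with the same number of comparisons as a pair. For each comparison, draw $\ell$ uniformly and compare $i$ with $\pi_\ell(i)$ if that arm is in $C$, and with itself otherwise.

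**Algorithm 3 (Purge$(w)$).**

1. The *pool* consists of the arms of $C$ that were not roots in an earlier purge. Fill $N$ complete $g$-ary trees of depth 8 with distinct, uniformly random arms from the pool.
2. Sort the roots from best to worst with a network of depth $h=O(\lambda)$. Decide each comparator by the sign of a measurement at precision $\eta/(2h)$. Call the outputs $r_1,\dots,r_N$, and let $r=r_{\lceil N/2\rceil}$.
3. Measure $w$ against $r$, and measure every tree edge, all at precision $\eta$.
4. If the estimate of $w$ against $r$ is at least $200\kappa\eta$, consider the trees with roots $r_k$, $k\ge\lceil N/2\rceil$. Mark each arm in them whose path to the root has all estimates in $[-21\kappa\eta,21\kappa\eta]$.
5. If at least $\gamma n$ arms are marked, eliminate them and end the phase with *success*. Otherwise eliminate nothing.

**Terminology.** A **pass** is one execution of Steps 1–4 of Phase. A run is **accurate** at a given moment if every measurement completed so far has error at most its precision. A pass is **clean** if the run is accurate when the pass begins.

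By Hoeffding's inequality [10], a measurement is inaccurate with probability at most $2T^{-4}$. At most $T$ measurements are started. Hence the regret incurred after accuracy is lost has expectation at most 1.

Every success eliminates at least $\gamma n$ arms. The $k$th phase of EF therefore starts with

$$n_k\le(1-\gamma)^{k-1}K\tag{3}$$

arms, and there are at most $M=\lambda/\gamma$ phases.

**Theorem 2.** *There is an absolute constant $c_0$ such that the following hold under SST and STI.*

*(a) EF satisfies (2) with $\Gamma=c_0$. For every $d\ge c_0\lambda$, its degree exceeds $d$ with probability at most $(c_0\lambda/d)^{d/2}$.*

*(b) For every integer $d\ge c_0\lambda$, some $d$-capped algorithm satisfies*

$$\mathbf E[R_T]\le c_0\,\frac K\epsilon\log T\left(1+T^{c_0/d}\left(\frac{c_0\lambda}d\right)^{d/4}\right).$$

**Analysis approach.** Section 5 describes the geometry of the core. Sections 6, 7 and 8 then prove the following three lemmas, and Section 9 deduces Theorem 2. Section 10 proves the lower bounds and Theorem 1.

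**Lemma 1.** *While the run is accurate, arm 1 is not eliminated.*

**Lemma 2.** *Conditional on the history before it, a phase of EF on $n$ arms incurs expected regret $O(\lambda^2n\log T/\epsilon)$ in its clean passes. For a large phase, the bound improves to $O(\sqrt{Kn}\log T/\epsilon)$.*

**Lemma 3.** *There is an absolute constant $c_1$ such that, for every real $d\ge c_1\lambda$, the degree of EF exceeds $d$ with probability at most $(c_1\lambda/d)^{d/2}$.*

## 5. The core

By a *core* we mean a value of $C$ at the end of Step 2.

We may suppose that the outcomes for Step 1 are drawn at the start of the phase, for every edge and every precision. Steps 3 and 4 never alter $C$ or $X$ without ending the phase. These outcomes alone therefore determine a nested sequence of cores, continued until Step 1 would return. The actual phase uses an initial segment of this **core sequence**, which is independent of the permutations and of the randomness used to pick hosts. If the sequence is nonempty, let $C_\infty$ be its smallest member.

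**Lemma 4.** *On every run, a phase creates at most $n/25$ satellites, and every core has more than $0.95n$ arms. Each host is chosen from at least $0.9n$ candidates, and each pool has at least $0.9n$ arms.*

**Proof.** Let $P$ be the union of the sets removed so far in Step 2. Suppose that $|P|\le n/25$ before a removal. After it, $|P|\le0.54n$, so at least $\min\{|P|,n-|P|\}\ge3|P|/4$ edges of $H_n$ leave $P$.

Fewer than $|P|/2$ of these edges enter $C$, since each was counted when its endpoint in $P$ was removed. At most $D|X|<n/100$ enter $X$. Thus $|P|/4<n/100$, which continues the induction. Also $|C|=n-|P|-|X|>0.95n$.

A satellite changes host only after its host leaves $C$. So at most $|P|$ members of $C$ have been hosts, which leaves at least $0.9n$ candidates.

Finally, by (3), earlier purges used at most $K/(\gamma B)\le n/(\gamma\lambda^2)\le n/20$ roots. ∎

For a core $C$, let $z=z_C$ be a median in the true order. Thus at most half of $C$ is better than $z$, and at most half is worse. Let $\sigma=\sigma_C$ be half the largest $\rho$-length of an edge inside $C$.

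**Lemma 5.** *There is an absolute constant $\kappa\ge1$ such that every core satisfies*

$$\frac1{|C|}\sum_{i\in C}\exp\left(\frac{\rho(z,i)}{\kappa\sigma}\right)\le2.$$

**Proof.** For $k\ge0$, let $S_k$ consist of the arms $i\in C$ that are worse than $z$ and satisfy $\rho(z,i)>2k\sigma$. Then $|S_k|\le|C|/2$.

Let $j\in C$ be a neighbor of $i\in S_{k+1}$. The triangle inequality gives $\rho(z,j)>2k\sigma$. Also $j$ is worse than $z$, since otherwise SST would give $\rho(z,i)\le\rho(j,i)\le2\sigma$. Hence $j\in S_k$.

Because Step 2 has finished, at least $|S_{k+1}|/2$ edges inside $C$ leave $S_{k+1}$. They all enter $S_k\setminus S_{k+1}$, so $|S_k|\ge(1+\frac1{2D})|S_{k+1}|$.

The same argument applies to the arms better than $z$. So at most a fraction $(1+\frac1{2D})^{-k}$ of $C$ has $\rho(z,i)>2k\sigma$. This geometric tail proves the claim for a $\kappa$ depending only on $D$. ∎

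In an accurate run, every edge that survives Step 1 has length at most $2\eta$. Lemma 5 then gives

$$\sigma\le\eta,\qquad\frac1{|C|}\sum_{i\in C}\rho(z,i)\le\kappa\eta,\qquad\max_{i,j\in C}\rho(i,j)\le\Lambda\eta.\tag{4}$$

## 6. Mistake bound

We first control the errors of the sorting network. Let $r_k^\circ$ be the $k$th best root in the true order.

**Lemma 6.** *If the measurements of a purge are accurate, then $|\epsilon_{v,r_k}-\epsilon_{v,r_k^\circ}|\le\eta$ for every arm $v$ and every $k$.*

**Proof.** Give arm $i$ the value $\epsilon_{v,i}$, which is monotone in $i$. An exact network run on these values outputs $\epsilon_{v,r_k^\circ}$ on wire $k$.

An actual comparator errs only on arms at distance at most $\eta/(2h)$. By (1), their values differ by at most $\eta/h$. Minimum and maximum are 1-Lipschitz in the supremum norm. So each of the $h$ layers increases the largest discrepancy between the two executions by at most $\eta/h$. ∎

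**Proof of Lemma 1.** An arm with an accurate estimate below $-\eta$ is worse than its opponent, so it is not arm 1.

If Step 3 eliminates $C$, then by (1) some host has gap greater than $\Lambda\eta$. By (4), arm 1 is not in $C$.

If a purge marks any arm, then $\Delta_r\ge\epsilon_{w,r}\ge(200\kappa-1)\eta$. Lemma 6 with $v=1$ gives $\Delta_{r_k}\ge\Delta_r-2\eta$ for $k\ge\lceil N/2\rceil$. A marked arm is joined to such a root by at most eight edges, each of length at most $22\kappa\eta$. Its gap is therefore at least $(24\kappa-3)\eta>0$. ∎

## 7. Expected regret bound

**Lemma 7.** *Suppose that a pass at precision $\eta$ completes Step 3 without returning, and the run is still accurate. Then every active arm has gap at most $4\Lambda\eta$. The gaps of the active arms sum to at most $2n(\Delta_z+2\kappa\eta)$.*

**Proof.** Arm 1 is either in $C$ or is a satellite whose host has gap at most $(\Lambda+2)\eta$. By (4), all gaps in $C$ are at most $(2\Lambda+2)\eta$. The gap of a surviving satellite exceeds that of its host by at most $2\eta$. Since $\Lambda\ge2$, the first claim follows.

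By (1) and (4), the gaps in $C$ sum to at most $n(\Delta_z+\kappa\eta)$. Distinct satellites have distinct hosts, which gives the second claim. ∎

The median gap $\Delta_z$ could still have order $\Lambda\eta$. We next show that Step 4 usually ends a large phase before this happens.

Call an arm of $C$ *central* if it is within distance $10\kappa\sigma$ of $z$. Call a large phase **regular** if the following conditions hold.

- **(R1)** For every core $C$ in the core sequence and every $i\in A$,
$$\frac1L\sum_{\ell:\ \pi_\ell(i)\in C}\rho(z_C,\pi_\ell(i))\le2\kappa x\sigma_C.$$
- **(R2)** For every such core, at least $L/8$ indices $\ell$ have $\pi_\ell(1)$ in $C$ and no better than $z_C$.
- **(R3)** If Purge is called, then at each of the nine depths of its forest, at most a fraction $1/40$ of the positions hold noncentral arms.

**Lemma 8.** *Conditional on the history before it, a large phase is regular with probability $1-O(\lambda^{-2})$.*

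**Proof.** Condition also on the core sequence, which we may assume is nonempty. For fixed $i$, the arms $\pi_\ell(i)$ are independent and uniform in $A$.

For (R1), fix $C$ and $i$. Let $Y_\ell=\rho(z,\pi_\ell(i))/(\kappa\sigma)$ if $\pi_\ell(i)\in C$, and let $Y_\ell=0$ otherwise. Lemma 5 gives $\mathbf E[e^{Y_\ell}]\le2$. Hence

$$P\Big(\sum_\ell Y_\ell>2xL\Big)\le2^Le^{-2xL}\le e^{-xL}\le K^{-4}.$$

There are at most $K$ distinct cores and $K$ arms, so (R1) fails with probability at most $K^{-2}$.

For (R2), let $F$ consist of the worst $\lceil n/4\rceil$ arms of $C_\infty$. In any core $C$, at most $\lceil n/4\rceil+n/20<|C|/2$ arms are no better than the best member of $F$. So every member of $F$ lies in $C$ and is no better than $z_C$. By the Chernoff bound, fewer than $L/8$ of the $\pi_\ell(1)$ fall in $F$ with probability at most $e^{-L/32}$. Since $x\le\sqrt\lambda$, this is at most $e^{-\sqrt\lambda/8}$.

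For (R3), Lemma 5 shows that at most $2e^{-10}n$ arms of $C$ are noncentral. This is less than a fraction $1/1000$ of the pool. Each depth has at least $N$ positions. Hoeffding's inequality for sampling without replacement [10] bounds the failure probability by $9e^{-N/1000}$, and $N=\Omega(K/\lambda^6)$. ∎

**Lemma 9.** *In a regular phase, suppose that a pass at precision $\eta$ ends without success and the run is still accurate. Then $\Delta_z=O(x\eta)$.*

**Proof.** We first show that any purge completed while the run is accurate succeeds. The arm $w$ that triggers it has $\mathrm{sc}(w)\ge229\kappa x\eta$. By (1) and (R1),

$$\mathrm{sc}(w)\le\max\{\epsilon_{w,z},0\}+4\kappa x\eta.$$

Thus $\epsilon_{w,z}\ge225\kappa\eta$.

By SST, the central arms form an interval in the order on $C$. By (R3), the root $r^\circ_{\lceil N/2\rceil}$ lies between two central roots, so it is central. Lemma 6 and (1) show that the estimate of $w$ against $r$ is at least

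$$\epsilon_{w,z}-20\kappa\eta-2\eta\ge200\kappa\eta.$$

An edge between central arms has an estimate of absolute value at most $21\kappa\eta$. By (R3), at most a fraction $9/40$ of the leaves have a noncentral arm on their path to the root. At least half of the leaves belong to the trees considered for marking. So at least a quarter of all leaves are marked. This amounts to at least $NB/8\ge n/32\ge\gamma n$ arms, and the purge succeeds.

Under the hypothesis of the lemma, it follows that no purge has been called. The scores were therefore measured in this pass, and $\mathrm{sc}(1)\le231\kappa x\eta$. Every term of $\mathrm{sc}(1)$ is nonnegative, so (R2) gives $\mathrm{sc}(1)\ge\Delta_z/8$. ∎

**Proof of Lemma 2.** Let $\eta_s=2^{-s}$, and let $W_s$ be the sum of the gaps of the active arms when pass $s$ begins. If this pass is clean, every such gap is at most $8\Lambda\eta_s$. This follows from Lemma 7 for $s>1$ and is trivial for $s=1$.

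Conditional on the history before it, a clean pass has expected regret

$$O\left((W_s+n\eta_s)\,\eta_s^{-2}\log T\right).\tag{5}$$

To see this, charge each comparison the sum of the gaps of its two arms.

- In Steps 1 and 3, each arm takes part in $O(1)$ measurements.
- Each score is measured once. Since the $\pi_\ell$ are permutations, each arm serves as another arm's opponent for at most one measurement's worth of comparisons in expectation.
- The forest has at most $n/2$ edges. Each endpoint is uniform in a pool of at least $0.9n$ active arms. The expected sum of the endpoint gaps is therefore $O(W_s)$.
- The network and the measurement of $w$ use $O(Nh^3\eta_s^{-2}\log T)$ comparisons, each costing $O(\Lambda\eta_s)$. Here $Nh^3\Lambda=O(n)$, because $B\ge\lambda^4$.

By (5), the expected regret of all clean passes is $O(\mathbf E[\Sigma]\log T)$, where

$$\Sigma=\sum_{s\text{ clean}}(W_s+n\eta_s)\,\eta_s^{-2}.$$

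Suppose that $W_s\le yn\eta_s$ for every clean pass, where $y\ge1$. At least $\max\{2,0.95n\}$ arms are active when a pass begins, so $W_s\ge n\epsilon/3$. Every clean pass then has $\eta_s\ge\epsilon/(3y)$, and a geometric sum gives $\Sigma\le12y^2n/\epsilon$.

We may always take $y=8\Lambda$, which proves the first claim. In a regular phase, Lemmas 7 and 9 allow $y=O(x)$. By Lemma 8, a large phase thus has

$$\mathbf E[\Sigma]=O\left((x^2+\lambda^{-2}\Lambda^2)\,n/\epsilon\right)=O(\sqrt{Kn}/\epsilon).\qquad∎$$

## 8. Degree bound

**Proof of Lemma 3.** Fix an arm $i$. In each phase it has at most $D$ neighbors in $H_n$, hosts at most one satellite, and has at most one first host. These account for at most $(D+2)M$ opponents in total.

Apart from the sorting network, Step 4 adds at most $2L+g+2$ opponents per large phase. By (3), there are $O(\log\lambda)$ large phases, and the $k$th has $L\le1+4\lambda(1-\gamma)^{(k-1)/4}$. These contributions sum to $O(\lambda)$. The arm is a root at most once, so sorting adds another $O(\lambda)$.

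The degree of $i$ is therefore at most $O(\lambda)+Z_i$, where $Z_i$ counts the times it replaces a host within a phase.

Consider one phase, and condition on the earlier history and on the core sequence. Let $Z$ be the number of replacements by $i$ in this phase. If $Z\ge j\ge1$, then the first $j$ hosts of $i$ lie in $A\setminus C_\infty$ and leave the core in strictly increasing passes. Each $j$-element subset of $A\setminus C_\infty$ has at most one such ordering. By Lemma 4,

$$P(Z\ge j)\le\binom{\lfloor n/20\rfloor}{j}(0.9n)^{-j}\le\frac1{j!}.$$

Thus $\mathbf E[u^Z]\le e^u$ for $u\ge1$, conditional on the earlier history. Iterating over at most $M$ phases gives $\mathbf E[u^{Z_i}]\le e^{uM}$. For real $j\ge M$, Markov's inequality with $u=j/M$ yields

$$P(Z_i\ge j)\le(eM/j)^j.$$

If $c_1$ is large and $d\ge c_1\lambda$, a degree above $d$ requires $Z_i\ge d/2$ for some $i$. This has probability at most $K(2eM/d)^{d/2}\le(2e^2M/d)^{d/2}$, because $K\le e^{d/2}$. ∎

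## 9. Enforcing a cap

On the rare runs where EF would use too many opponents, we switch to a procedure with few precisions.

**Algorithm 4 (Coarse Filter with $m$ stages).** Make all arms active, and let $\beta=\max\{2,T^{1/(2m)}\}$. In stage $s=1,\dots,m$, repeatedly call Phase on the active arms, with the single precision $\beta^{-s}$ and without Step 4, until a call ends without success. If at most one arm is active after a call, finish as EF does.

A measurement in stage $m$ requires more than $T$ comparisons, so this rule covers the whole horizon.

**Lemma 10.** *Coarse Filter is $(D+2)(M+m)$-capped, and its expected regret is $O(\lambda^2T^{1/m}K\log T/\epsilon)$.*

**Proof.** There are at most $M$ successful calls and at most $m$ others. Each call has one pass, so it adds at most $D+2$ opponents to any arm.

Lemmas 1 and 7 apply unchanged. In an accurate run, stage $s$ begins with all active gaps at most $4\Lambda\beta^{-(s-1)}$. If at least two arms are active, this forces $\beta^{s-1}\le4\Lambda/\epsilon$.

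The sizes of the calls within a stage decrease geometrically, so the stage makes $O(K)$ measurements. Its regret is $O(K\Lambda\beta^2\beta^{s-1}\log T)$. Summing over the stages gives $O(K\Lambda^2\beta^2\log T/\epsilon)$, and $\beta^2\le4T^{1/m}$. Loss of accuracy adds at most 1 in expectation. ∎

**Proof of Theorem 2.** For (a), sum Lemma 2 over the phases using (3). We have $\sum_k\sqrt{Kn_k}=O(K)$. Over the phases that are not large we have $\sum_k\lambda^2n_k=O(K)$, since either $K<K_0$ or these phases have $n_k<K/\lambda^2$. By Lemma 1, the final self-comparisons cost nothing in an accurate run. The degree bound is Lemma 3.

For (b), run EF until its next comparison would raise a degree above $d/2$. If that happens, run Coarse Filter with $m=\lfloor d/(4(D+2))\rfloor$ for the remaining time. When $c_0$ is large, Coarse Filter adds at most $d/2$ opponents per arm, so the combination is $d$-capped.

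The regret before the switch is at most that of EF. By Lemma 3, the switch has probability at most $(2c_1\lambda/d)^{d/4}$. Multiply this by the bound of Lemma 10, and use $1/m=O(1/d)$ and $\lambda^2\le e^{d/4}$. ∎

## 10. Lower bounds

In this section the labels of the arms carry no information about their order.

### 10.1. Long horizons

A Bradley–Terry instance is given by distinct utilities $u_i$, and arm $i$ beats arm $j$ with probability $1/(1+e^{u_j-u_i})$. These instances satisfy SST and STI [17, Appendix A].

**Theorem 3.** *There is an absolute constant $c_2$ with the following property. Let $1\le d\le K-2$ and $G\ge1$. If a $d$-capped algorithm satisfies $\mathbf E[R_T]\le G/\epsilon$ on all Bradley–Terry instances with utilities in $[-1/2,1/2]$, then*

$$G\ge T^{1/(6d+6)}\,(2+d/\lambda)^{-c_2d}.$$

The idea is to follow one arm $v$. Once all its opponents are visibly inferior, the regret guarantee forces it to meet someone new. We then lower the utilities of a random group of arms, by an amount too small to have been noticed so far. With some probability this group contains the new opponent, and the argument repeats on a longer time scale.

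Fix an algorithm with the stated regret guarantee. We also run it on utility vectors with ties, and measure regret against an arm of maximum utility. By continuity, the guarantee holds whenever the maximum is unique. We write $R_t^u$ for the regret of the first $t$ iterations computed with the gaps of $u$. A utility difference $y\in[0,1]$ gives a margin of at least $y/6$.

We need a standard change of measure. Suppose that $\|u-u'\|_\infty\le\theta$, and call a comparison *informative* if its law differs under $u$ and $u'$. Let $E$ be an event determined by the first $t$ iterations, on which at most $\nu$ of them are informative. Then

$$|P_u(E)-P_{u'}(E)|\le\theta\sqrt\nu.\tag{6}$$

Indeed, stop the algorithm just before its number of informative comparisons would exceed $\nu$. This does not change the probability of $E$. Bernoulli laws whose log-odds differ by at most $2\theta$ have KL divergence at most $\theta^2/2$. The chain rule and Pinsker's inequality give (6).

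**Lemma 11.** *Let $u\in[-1/4,1/4]^K$, with ties allowed. For $1\le t\le T$ and $p\in(0,1]$, put $Y=2400G\sqrt t/p^2$. Then $P_u(R_t^u>Y)\le p/10$.*

**Proof.** Obtain $u'$ by raising one maximal coordinate by $\theta=p/(20\sqrt t)$. No gap decreases, and the top margin of $u'$ is at least $\theta/6$. Markov's inequality gives

$$P_{u'}(R_t^u>Y)\le\frac{6G}{\theta Y}=\frac p{20}.$$

By (6), passing to $P_u$ adds at most $p/20$. ∎

**Lemma 12.** *There is an absolute constant $c_3\ge1$ with the following property. Let $S$ be a set of at most $K-2$ arms, let $v\notin S$, and let $\delta\in(0,1/4]$ and $p\in(0,1]$. Suppose that $u$ is zero outside $S$ and takes values in $[-1/4,-\delta]$ on $S$. If $t\le T$ and*

$$\sqrt t\ge\frac{c_3G^3}{p^8\delta},$$

*then with $P_u$-probability at least $1-p$, arm $v$ meets an arm outside $S$ within $t$ iterations.*

**Proof.** Suppose not, and take $Y$ from Lemma 11. Let $F$ be the event that $v$ meets only arms of $S$ in the first $t$ iterations and that $R_t^u\le Y$. Then $P_u(F)>0.9p$. On $F$, at most $\nu=6Y/\delta$ of these iterations involve an arm of $S$.

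Put $\theta=13Y/t$, and let $u^+$ and $u^-$ be obtained from $u$ by setting $u_v=\theta$ and $u_v=-\theta$. We have

$$\theta=O\left(\frac G{p^2\sqrt t}\right),\qquad\theta^2\nu=O\left(\frac{G^3}{p^6\delta\sqrt t}\right).$$

For large $c_3$ it follows that $\theta\le1/4$ and $\theta\sqrt\nu\le p/4$. Only comparisons of $v$ with another arm are informative, and on $F$ there are at most $\nu$ of them.

Let $F^-$ be the part of $F$ on which at least $t/2$ of the first $t$ pairs are $(v,v)$, and let $F^+=F\setminus F^-$. One of these parts has $P_u$-probability above $0.45p$. By (6), for the corresponding sign,

$$P_{u^\pm}(F^\pm)>0.2p.$$

Under $u^-$, arm $v$ has gap at least $\theta/6$, because some other arm has utility zero. Under $u^+$, every other arm has gap at least $\theta/6$. In either case the regret on $F^\pm$ under $u^\pm$ is at least $t\theta/12>Y$. This contradicts Lemma 11 for $u^\pm$. ∎

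**Proof of Theorem 3.** We first choose the group sizes. We need $q\in(0,1/2]$ and integers $K-1=a_0>a_1>\dots>a_d\ge1$ such that

$$a_{j+1}\le(1-q)a_j,\qquad1/q\le(2+d/\lambda)^{O(1)}.\tag{7}$$

Subtracting $\lfloor(K-2)/d\rfloor\ge(K-1)/(4d)$ at each step allows $q=1/(4d)$. This satisfies (7) if $d\ge K^{1/3}$ or if $K$ is bounded. In the remaining case, take $q=\min\{1/2,\lambda/(4d)\}$ and $a_{j+1}=\lfloor(1-q)a_j\rfloor$. Then

$$a_d\ge e^{-2qd}(K-1)-d\ge(K-1)/\sqrt K-K^{1/3}\ge1.$$

Now set

$$p_j=(q/4)^j,\quad p=p_d/2,\quad Q=\lceil4c_3G^3/p^9\rceil,\quad t_j=Q^{2j},\quad\delta_j=\frac p{4Q^j}.$$

Suppose that $T\ge t_{d+1}$, and fix an arm $v$. We construct sets $\emptyset=S_0\subset S_1\subset\dots\subset S_d$ that avoid $v$ and have sizes $|S_j|=K-1-a_j$.

Let $u^j$ equal $-\delta_k$ on $S_k\setminus S_{k-1}$ for $1\le k\le j$, and zero elsewhere. Let $E_j$ be the event that $v$ has at least $j$ opponents by iteration $t_j$ and that its first $j$ opponents lie in $S_j$. We maintain

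$$P_{u^j}(E_j)\ge p_j,\tag{8}$$

which is trivial for $j=0$.

Assume (8) for some $j\le d$. By the choice of $Q$, Lemma 12 applies with $S_j$, $\delta_j$ and $t_{j+1}$. So with $P_{u^j}$-probability at least $p_j-p\ge p_j/2$, the event $E_j$ holds and $v$ has a $(j+1)$st opponent by iteration $t_{j+1}$.

If $j<d$, form $S_{j+1}$ by adding $a_j-a_{j+1}$ uniformly random arms from outside $S_j\cup\{v\}$, independently of the run. Every arm other than $v$ belongs to $S_{j+1}$ with probability at least $q$. Some fixed choice therefore satisfies

$$P_{u^j}(E_{j+1})\ge qp_j/2=2p_{j+1}.$$

By (6), replacing $u^j$ with $u^{j+1}$ changes this probability by at most $\delta_{j+1}\sqrt{t_{j+1}}=p/4\le p_{j+1}$. This proves (8) for $j+1$.

At $j=d$, we conclude that $v$ has $d+1$ opponents with probability at least $p>0$. This contradicts the cap. Hence $T<Q^{2d+2}$. Since $Q\le5c_3G^3/p^9$, we obtain

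$$G\ge(5c_3)^{-1/3}\,p^3\,T^{1/(6d+6)}.$$

By (7), $1/p\le(2+d/\lambda)^{O(d)}$, and the theorem follows. ∎

### 10.2. Short horizons

For short horizons we use an analogue of the noiseless lower bound of Afshani et al. [1, Theorem 10]. We include a direct proof for our setting.

**Proposition 1.** *Let $d\ge1$ and $K\ge2(2d^2)^d$. Every $d$-capped algorithm has $\mathbf E[R_T]\ge T/16$ on some instance in which the better arm of each pair wins with probability $3/4$.*

**Proof.** These instances satisfy SST and STI. Choose the order uniformly at random. Let $v$ be the best arm, and rank the other arms $1,\dots,K-1$ among themselves.

Put $m_k=2(2d^2)^{d-k}$. For $1\le k\le d$, let $E_k$ be the event that $v$ has a $k$th opponent, that this opponent has rank less than $m_k$, and that all earlier opponents have rank at least $m_{k-1}$.

Fix $j\le m_{k-1}$, and move $v$ to position $j$ of the order. This does not affect its comparisons with arms of rank at least $m_{k-1}$. The event $E_k$ is decided as soon as the $k$th opponent is selected, so its probability is unchanged. The new order is again uniform.

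Thus $P(E_k)$ is at most the probability that the arm in position $j$ meets an arm in the top $m_k$ positions. Those arms have at most $dm_k$ opponents altogether. Summing over $j$ gives $m_{k-1}P(E_k)\le dm_k$, so $P(E_k)\le1/(2d)$.

With probability at least $1/2$, no $E_k$ occurs. By induction, the $k$th opponent of $v$ then has rank at least $m_k\ge2$ for every $k$. So the two best arms never meet.

Such a history has the same probability when those two arms are swapped. Each of its iterations costs $1/4$ under at least one of the two orders. The average regret is therefore at least $\frac12\cdot\frac T8$. ∎

**Proof of Theorem 1.** For (a), put $y=\lambda^{-2}\log T\ge1$ and $\psi=\sqrt{\log T/\log(2+y)}$.

For the upper bound, take $d=\lceil c\psi\rceil$ with $c$ a large absolute constant. Since $\psi/\lambda=\sqrt{y/\log(2+y)}$, we have $d/(c_0\lambda)\ge(2+y)^{1/4}$. Consequently

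$$T^{c_0/d}\left(\frac{c_0\lambda}d\right)^{d/4}\le\exp\left(\frac{c_0\log T}d-\frac{d\log(2+y)}{16}\right)\le1.$$

Theorem 2(b) gives (2) whenever $\Gamma\ge2c_0$. Also, EF itself is trivially $(K-1)$-capped. Hence $d_\Gamma=O(\min\{K,\psi\})$.

For the lower bound, let $d=\max\{d_\Gamma,1\}$ and suppose that $d\le K-2$. Apply Theorem 3 with $G=\Gamma K\log T$. Since $\log G=O(\sqrt{\log T})$, we get

$$\log T=O\left(d\sqrt{\log T}+d^2\log(2+d/\lambda)\right).\tag{9}$$

If $d>\sqrt{\log T}$, then $d>\psi$. Otherwise $d/\lambda\le y$, and (9) gives $d=\Omega(\psi)$. Since $\psi=\Omega(\lambda)$ and $K$ is large, we have $d=d_\Gamma$. With $d\le K-2$, inequality (9) also forces $\log T=O(K^2\lambda)$. This proves the last statement of (a).

For (b), Theorem 2(b) with $d=\lceil c\lambda\rceil$ gives the upper bound. When $T\ge K^2$ and $K$ is large, regret $T/16$ violates (2) with $\epsilon=1/4$. Proposition 1 then forces $K<2(2d^2)^d$ for $d=\max\{d_\Gamma,1\}$. Thus $d_\Gamma=\Omega(\lambda/\log\lambda)$. ∎

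### 10.3. Without the triangle inequality

**Proposition 2.** *For every $(K-2)$-capped algorithm, some SST instance has*

$$\epsilon\,\mathbf E[R_T]\ge\frac{\sqrt T}{64K^5}.$$

*In particular, for fixed $\Gamma$, large $K$ and $T\ge K^{13}$, no such algorithm satisfies (2) on all SST instances.*

**Proof.** Run the algorithm with fair coins as outcomes. In every run, some arm $b$ appears in at least $T/K$ iterations, and some other arm $a$ never meets $b$. For some fixed pair $(a,b)$, this event $E$ has probability at least $K^{-2}$.

Order the arms with $a$ first and $b$ last. Set $\epsilon_{a,b}=1/4$, and give the better arm of every other pair the margin $\theta=1/(8K^2\sqrt T)$. This instance satisfies SST and has $\epsilon=\theta$.

Stop the algorithm if it is about to compare $a$ with $b$. Every other comparison contributes at most $4\theta^2$ to the KL divergence between the fair-coin run and the run on this instance. By Pinsker's inequality, $E$ still has probability at least $K^{-2}-2\theta\sqrt T\ge1/(2K^2)$. On $E$ the regret is at least $T/(4K)$. Hence $\epsilon\,\mathbf E[R_T]\ge\theta T/(8K^3)$, as claimed. ∎

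## 11. Discussion of related work

The objection to tournaments in [17, Section 11] is that a group of poor arms can keep playing among themselves with no evidence that they are poor. IF supplies this evidence through a common opponent. Theorem 2 shows that, under STI, short chains of near-ties can take the place of the common opponent. Proposition 2 shows why SST alone is not enough: a chain of near-ties then says nothing about the margin between its ends.

With $d$ batches, a gap-dependent regret factor $T^{\Theta(1/d)}$ is unavoidable [9,12]. The geometric time scales in Theorem 3 resemble those arguments. The difference is that a degree cap forces postponement only on rare runs. For $\log T\ge\lambda^3$, and provided $d\le K-2$, Theorem 3 gives a penalty $T^{\Omega(1/d)}$ while $d$ is below a small multiple of $\sqrt{\log T/\log\log T}$. By Theorem 2, increasing that threshold by a constant factor reduces the penalty to a constant.

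In the noiseless model of [1], one comparison settles a pair and a logarithmic cap always suffices. In our setting a pair may stay unresolved for a long time, and an arm that sits out in the meantime may be the best one. This is why the necessary cap grows with the horizon and eventually reaches $K-1$.

## 12. Conclusion

Under SST and STI, the regret guarantee of Interleaved Filter can be kept with logarithmically many opponents per arm on most runs. For a cap that holds on every run, we have determined the necessary order whenever $K$ is large and $\log T\ge\log^2K$.

For $K^2\le T\le K^{\log K}$, our bounds leave a gap of up to a factor $\log\log K$. Our constants are large, mainly because of the purge, and the algorithm uses the horizon. We also do not know whether the finer regret bound $O(\sum_{i>1}\log T/\Delta_i)$ can be achieved under the same caps.
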